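# Vertex Separators Characterize Overfitting in Robust Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

How does the geometry of the test features limit the overfitting that $k$ robust accuracy queries can produce on $n$ examples with $m$ classes? The known upper and lower bounds differ by an uncontrolled factor that depends on the feature distribution. For every distribution, we bound the robust overfitting bias from both sides by one vertex-separator problem on the graph of overlapping perturbation sets. For fixed $m$, the two bounds differ only by a polylogarithmic factor in one coefficient of that problem. A second version applies to growing $m$. For uniform features on a cube it gives explicit rates, tight up to logarithmic factors, which can be polynomially smaller than the previous upper bound.

## 1 Introduction

An analyst who repeatedly evaluates classifiers on one test set gains information about its labels and can use it to inflate the final score. Xu and Liu [1] studied this effect for robust accuracy. They defined $h_{\mathcal U}(k,n,m)$ as the best expected robust accuracy attainable with $k$ queries on $n$ examples whose labels are uniform over $m$ classes. For $k$ up to order $n$, their main theorem can be summarized as

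$$\Phi_{\mathcal D_{\mathcal X}}(n)\left[\frac1m+\tilde\Omega\left(\sqrt{\frac{k}{mn}}+\frac kn\right)\right]\le h_{\mathcal U}(k,n,m)\le\frac1m+\tilde O\left(\sqrt{\frac{k}{mn}}+\frac kn\right),\tag{1}$$

where $\Phi_{\mathcal D_{\mathcal X}}(n)\le1$ depends on the feature distribution $\mathcal D_{\mathcal X}$.

These bounds leave the effect of the perturbation undetermined. The upper bound is the non-robust one, and it depends on neither the radius nor the distribution. In the lower bound, $\Phi$ also multiplies the baseline $1/m$. For $k\ll n/m$, that bound is therefore weaker than constant prediction unless $\Phi$ is close to $1$.

We replace $\Phi$ by a quantity that controls the bias from both sides. An attacker can sacrifice some test points so that the others fall into blocks whose perturbation sets do not meet, and then choose a favorable label for each block. We prove that the value of this strategy, with a rescaled gain, also bounds every adaptive attack.

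### 1.1 Related works

**Test set reuse.** Feldman, Frostig and Hardt [2] proved the non-robust upper bound by a description length argument. Acharya and Suresh [3] matched it up to logarithmic factors. The closest work to ours is [1], which adapts both arguments to robust accuracy. We keep its model.

**Adversarial robustness.** Conflict graphs describe the optimal robust loss when the labels are given [4, 5]. For deterministic multiclass classifiers this is a maximum independent set problem [5]. Here the labels are random and are accessed through queries, and our answer depends only on the unlabeled graph. Comparisons between two perturbation radii also appear in tolerant robust learning [6].

**Random fields.** Balancing a square-root gain against a boundary cost is the Imry–Ma argument [7]. On lattices, multiscale arguments make it rigorous [8, 9]. We need a version for arbitrary graphs, with vertex boundaries, many labels and a query budget.

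## 2 Summary of our results

Throughout, $n\ge m\ge2$, $k\ge1$, $[n]=\{1,\dots,n\}$ and $L=\log_2(2n)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. Constants are absolute unless stated otherwise. We write $\operatorname{dist}$ for Hamming distance.

### 2.1 Problem formulation

The test set is $S=\{(x_i,c_i)\}_{i=1}^n$. Its features $X=(x_1,\dots,x_n)$ are i.i.d. from a distribution $\mathcal D_{\mathcal X}$ on $\mathbb R^d$. Its labels are i.i.d. uniform on $[m]$ and independent of $X$. The perturbation $\mathcal U(x)$ is the closed $\ell_p$ ball of radius $r>0$ around $x$, where $1\le p\le\infty$. A classifier $f:\mathbb R^d\to[m]$ has robust accuracy

$$\mathrm{Acc}_{\mathcal U}(f;S)=\frac1n\sum_{i=1}^n\mathbb 1\{f\equiv c_i\text{ on }\mathcal U(x_i)\}.$$

A $k$-query algorithm sees $X$, adaptively obtains the robust accuracies of at most $k$ classifiers, and outputs a classifier $\hat f$. It may be randomized. For fixed $X$, let $\beta(X)$ be the maximum of $n\,\mathbb E\,\mathrm{Acc}_{\mathcal U}(\hat f;S)-n/m$ over these algorithms. The robust overfitting bias of [1] is then

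$$h_{\mathcal U}(k,n,m)-\frac1m=\frac1n\,\mathbb E_X\,\beta(X).$$

The *conflict graph* $G_r$ has vertex set $[n]$ and joins $i\ne j$ when $\|x_i-x_j\|_p\le2r$. A *split* of a graph on $[n]$ is a list of $q\ge1$ disjoint nonempty *blocks* $A_1,\dots,A_q$ with no edge between different blocks. Its *separator* is $T=[n]\setminus\bigcup_jA_j$. Blocks need not be connected, so merging blocks gives another split.

Put $v(a)=\max\{1,\sqrt{a/m}\}$. For $\lambda>0$, define the *separator profile*

$$\Psi_r(\lambda)=\max\left\{\lambda\sum_{j=1}^qv(|A_j|)-\frac{|T|}{m}\ :\ A_1,\dots,A_q\text{ is a split of }G_r,\ q\le k\right\}.$$

Here $v(a)$ represents the gain from choosing a good label for $a$ points, and $1/m$ is the expected loss from sacrificing one point. Let $\Psi_r^*(\lambda)$ be the same maximum over splits whose blocks all have at least $m/k$ points. Both profiles depend on $X$, $k$ and $m$, and they coincide when $k\ge m$.

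### 2.2 Our main results

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $d,p,r,k,n,m$ and every $X$.*

*(a) With the same radius on both sides,*

$$\Psi_r\!\left(\frac1{48mL}\right)\le\beta(X)\le\Psi_r(Cm^2L^5).$$

*(b) With coefficients independent of $m$,*

$$\Psi_r^*\!\left(\frac1{48L}\right)\le\beta(X)\le\Psi_{r/3}(CL^5).$$

*If $k\ge m$ or $k\le\sqrt{n/m}$, the left side of (b) is at least $\Psi_r(1/(96L))$. In particular, this holds for every $k$ when $n\ge m^3$.*

Taking expectations and dividing by $n$ bounds $h_{\mathcal U}(k,n,m)-1/m$ for every distribution. No separation, density or dimension assumption is needed, and nothing multiplies the baseline.

By Cauchy–Schwarz, $\sum_jv(|A_j|)\le k+\sqrt{kn/m}$. Thus (b) recovers the upper bound of (1) up to logarithmic factors. That rate is attained when conflicts are rare.

**Corollary 1.** *If independent $x,x'\sim\mathcal D_{\mathcal X}$ satisfy $\Pr\{\|x-x'\|_p\le2r\}\le1/(2n)$, then*

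$$h_{\mathcal U}(k,n,m)-\frac1m=\tilde\Theta\left(\min\left\{1,\sqrt{\frac k{mn}}+\frac kn\right\}\right).$$

When conflicts are common, new rates appear.

**Corollary 2.** *For each $d$ there is a constant $C_d$ with the following property. Let $\mathcal D_{\mathcal X}$ be uniform on $[0,1]^d$, with $r\le1$ and $nr^d\ge C_dL$. Put $\rho=nr^d/m$ and $\Lambda=k+\sqrt{kn/m}$. Then*

$$h_{\mathcal U}(k,n,m)-\frac1m=\tilde\Theta\left(\frac1{\sqrt{mn}}+\frac En\right),$$

*where the implicit constants depend only on $d$ and $E$ is given below.*

| Regime | $E$ |
|---|---|
| $d=1$ | $\min\{\Lambda,\ r^{-1}\}$ |
| $d=2$, $\ \rho\le(C_dL)^{-2}$ | $\min\{\Lambda,\ r^{-2}\}$ |
| $d\ge3$, $\ \rho\le(C_dL)^{-d}$ | $\min\{\Lambda,\ r^{-d},\ k\rho^{-1/(d-2)}\}$ |
| $d\ge2$, $\ \rho\ge C_dL^{5d}$ | $0$ |

For example, take $m=d=2$ and $k=n$. The bias is $\tilde\Theta(1)$ at $r=n^{-1/2}/6$, but only $\tilde\Theta(n^{-1/2})$ at $r=n^{-1/2}L^6$. The upper bound of (1) is trivial at both radii.

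### 2.3 Overview of our techniques

- **Upper bounds.** As in [1, 2], we start from the fact that a deterministic algorithm has at most $(n+1)^k$ outputs. We complete them to a small family of total labelings, using the disambiguation method of Alon, Hanneke, Holzman and Moran [10]. The main new step is Lemma 2: a large Hamming packing of labelings with small separators forces a single split with many large blocks. Its sampling scheme is inspired by min-wise hashing [11] and Kleinberg–Tardos rounding [12]. Dudley's chaining [13] then bounds the gain. Finally, we show that the attacker pays for the separator even after choosing it adaptively.

- **Lower bounds.** After enlarging the blocks of a split, we can query any collection of them with no interference from the other points. On large blocks we use the rule of Acharya and Suresh [3]. On small blocks we use binary splitting, as in group testing.

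### 2.4 Discussion

The logarithmic factors in Theorem 1 are inside the profile. Near a threshold they can change its value by a polynomial factor, just as a polylogarithmic change of $r$ changes the bias in the example above. We have not optimized them, and we do not address the constant-factor question raised in [1].

Part (a) loses a power of $m$, and part (b) changes the radius. The upper bound cannot avoid both losses.

**Proposition 1.** *Let $m\ge28$, $t=\lfloor m/28\rfloor$, $q\ge1$, $n=2qt^2m$ and $k=mn$. There are features in $(\mathbb R^n,\ell_\infty)$ with $\beta(X)\ge qt/28$ and $\Psi_r(t)=t^2\sqrt{2q}$.*

For $q=m^4$ and large $m$, we have $L=O(\log m)$, yet $\beta(X)\le\Psi_r(\lambda)$ requires $\lambda=\Omega(m)$.

Two questions remain open. The first is whether $m^2$ can be replaced by $m$ in (a). The second is the right profile for general features when $\sqrt{n/m}<k<m$. In that range $\Psi_r(\lambda)$ and $\Psi_r^*(\lambda)$ may differ, by at most $\lambda k$. Also, our attacks take a split as input, and we make no claim that the best split can be found efficiently.

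## 3 Proofs of main results

A *partial labeling* of $[n]$ may use a blank symbol $\perp$. It is *admissible* for a graph if adjacent nonblank vertices have equal values. An *extension* of it keeps all its nonblank values. Its score is $N(z)=|\{i:z_i=c_i\}|$.

As in [1], we use the corrupted hypotheses of [14]. The *pattern* $z$ of a classifier $f$ has $z_i=b$ if $f\equiv b$ on $\mathcal U(x_i)$, and $z_i=\perp$ if $f$ is not constant there. It is admissible for $G_r$, and $N(z)=n\,\mathrm{Acc}_{\mathcal U}(f;S)$.

The trivial split $A_1=[n]$ and the definitions give

$$\Psi_r(\lambda)\ge\Psi_r^*(\lambda)\ge\lambda\sqrt{n/m},\qquad t\,\Psi_r^*(\lambda)\le\Psi_r^*(t\lambda)\quad(t\ge1).\tag{2}$$

We use two standard tail bounds. For fixed $y,y'\in[m]^n$ with $\operatorname{dist}(y,y')\le D$, Bernstein's inequality gives

$$\Pr\left\{N(y)-N(y')>2\sqrt{Db/m}+b\right\}\le e^{-b}.\tag{3}$$

The same bound holds for $N(y)-n/m$ with $D=n$. If $Y$ is a sum of independent Bernoulli variables, then $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, and hence

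$$\Pr\{Y<\mathbb EY/2-b\}\le e^{-b}.\tag{4}$$

### 3.1 Upper bounds

The upper bounds follow from a high-probability statement.

**Theorem 2.** *There is an absolute constant $C\ge1$ such that the following holds. Let $(r',\omega)$ be $(r,m)$ or $(r/3,1)$. For every $X$ and every $k$-query algorithm, with probability at least $1-1/(2n^2)$,*

$$n\,\mathrm{Acc}_{\mathcal U}(\hat f;S)\le\frac nm+\frac12\Psi_{r'}(C\omega^2L^5).$$

The exceptional event contributes at most $1/(2n)$ to the expected score, and the profile here is at least $1$ by (2). So Theorem 2 implies both upper bounds of Theorem 1.

We first prove four lemmas. Fix any graph $H$ on $[n]$. For $y\in[m]^n$, let $H_y$ consist of the edges $ij$ of $H$ with $y_i\ne y_j$. Call $y$ *$s$-separable* if $H_y$ has a vertex cover of size at most $s$.

Set $K=\lceil480L\rceil$. Let $V_s$ be the maximum of $\sum_jv(|A_j|)$ over splits of $H$ with at most $k$ blocks and separator size at most $17Ks$. Note that $V_s\ge\sqrt{n/m}\ge1$.

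**Lemma 1.** *Let $Q_s$ be the largest number of blocks in a split of $H$ with separator size at most $sL$. There is a set $\mathcal Y_s\subseteq[m]^n$ with $\ln|\mathcal Y_s|\le L^3Q_s$ that contains an extension of every admissible $u\in([m]\cup\{\perp\})^n$ with at most $s$ blanks.*

*Proof.* Let $\mathcal B$ be the class of admissible vectors in $\{0,1,\perp\}^n$ with at most $s$ blanks. A class *shatters* $P\subseteq[n]$ if its restrictions to $P$ include all of $\{0,1\}^P$. Write $\operatorname{sh}(\mathcal C)$ for the number of sets shattered by $\mathcal C$.

Suppose $\mathcal B$ shatters a nonempty set $P$. Give its points distinct binary codes of length $\lceil\log_2|P|\rceil\le L$, and realize each digit by a member of $\mathcal B$. Delete all blanks of these members, and group the remaining vertices by their vectors of values. This is a split with at least $|P|$ blocks and separator size at most $sL$. Therefore $|P|\le Q_s$ and $\operatorname{sh}(\mathcal B)\le(n+1)^{Q_s}$.

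We now apply the halving argument of [10]. For a class $\mathcal C$ and a coordinate $i$, let $\mathcal C_b$ consist of the members with value $b$ at $i$. A set shattered by $\mathcal C_b$ omits $i$. If both $\mathcal C_0$ and $\mathcal C_1$ shatter $P$, then $\mathcal C$ shatters $P\cup\{i\}$. Hence

$$\operatorname{sh}(\mathcal C)\ge\operatorname{sh}(\mathcal C_0)+\operatorname{sh}(\mathcal C_1).$$

Given $u\in\mathcal B$, start with $\mathcal C=\mathcal B$ and scan $i=1,\dots,n$. At step $i$, guess the bit $b$ maximizing $\operatorname{sh}(\mathcal C_b)$, taking $0$ in a tie. If $u_i=1-b$, write $1-b$ and replace $\mathcal C$ by $\mathcal C_{1-b}$. Otherwise write $b$.

The output extends $u$. Since $u$ stays in $\mathcal C$ and each correction at least halves $\operatorname{sh}(\mathcal C)$, there are at most $Q_sL$ corrections. Their positions determine the output, so there are at most $(n+1)^{Q_sL}$ outputs.

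For labels in $[m]$, apply this to each of their $\lceil\log_2m\rceil\le L$ binary digits, and replace invalid codes by label $1$. This gives $\ln|\mathcal Y_s|\le Q_sL^2\ln(n+1)\le L^3Q_s$. $\square$

**Lemma 2.** *Let $D\ge\max\{1,160Ks\}$ and let $y^0$ be $s$-separable. Let $\mathcal P$ be a nonempty set of $s$-separable labelings, all within distance $2D$ of $y^0$ and at pairwise distances greater than $D$. For every integer $q\ge1$, at least one of the following holds:*

1. *$H$ has a split with $q$ blocks, each of size at least $D/(20q)$, and separator size at most $17Ks$.*
2. *$\ln|\mathcal P|\le121qL$.*

*Proof.* **Step 1: recentering.** Fix a vertex cover $T_y$ of $H_y$ of size at most $s$ for each $y\in\mathcal P\cup\{y^0\}$. For $y\in\mathcal P$, define $u=u(y)$ by

$$u_i=\begin{cases}\perp,&i\in T_y\cup T_{y^0},\\0,&i\notin T_y\cup T_{y^0}\text{ and }y_i=y_i^0,\\y_i,&\text{otherwise.}\end{cases}$$

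Then $u$ is admissible over the alphabet $\{0\}\cup[m]$ and has at most $2s$ blanks. The set $A(u)=\{i:u_i\in[m]\}$ has size at most $2D$. For distinct $y,y'\in\mathcal P$,

$$\operatorname{dist}(u(y),u(y'))>D-3s\ge0.99D.\tag{5}$$

Let $u=u(y)$ for a uniformly random $y\in\mathcal P$. Put $\pi_i=\Pr\{u_i\ne0\}$ and $w_i=\Pr\{u_i=\perp\}$, where blanks count as nonzero. Then $\sum_i\pi_i\le3D$ and $\sum_iw_i\le2s$.

**Step 2: forming cells.** Draw independent copies $u^{(1)},u^{(2)},\dots$ of $u$. For $\pi_i>0$, the *signature* of $i$ is the sequence $u_i^{(1)},u_i^{(2)},\dots$ stopped at its $K$th nonzero term. Let $W$ be the set of vertices whose signature contains a blank. Group the other vertices with $\pi_i>0$ into *cells* according to their signatures.

No edge joins two different cells. Indeed, by admissibility, the blank-free signatures of adjacent vertices agree until the first of them stops. At that time both have $K$ nonzero terms, so they are equal.

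Each nonzero term at $i$ is blank with probability $w_i/\pi_i$. Thus $\Pr\{i\in W\}\le Kw_i/\pi_i$, and $\mathbb E\sum_{i\in W}\pi_i\le2Ks$. With probability at least $1/2$,

$$\sum_{i\in W}\pi_i\le4Ks.\tag{6}$$

For $\pi_i,\pi_j>0$, put $\epsilon_{ij}=\Pr\{u_i\ne u_j\mid(u_i,u_j)\ne(0,0)\}$. If $i$ and $j$ share a cell, they agree in the first $K$ copies where either is nonzero. This has probability $(1-\epsilon_{ij})^K$. So the probability that some pair with $\epsilon_{ij}>1/240$ shares a cell is at most $n^2e^{-2L}\le1/4$.

Fix an outcome with no such pair in which (6) holds. From now on, only $u$ is random. For $i,j$ in the same cell,

$$\Pr\{u_i\ne u_j\}\le\frac{\pi_i+\Pr\{u_i\ne u_j\}}{240},\qquad\text{so}\qquad\Pr\{u_i\ne u_j\}\le\frac{\pi_i}{120}.$$

Choose a representative in each cell. Let $e_1(u)$ count the vertices in cells whose value differs from that of their representative. Let $e_2(u)$ count the vertices of $W$ with nonzero value. Then $\mathbb Ee_1\le D/40$ and $\mathbb Ee_2\le4Ks$. By Markov's inequality, at least half of the vectors $u(y)$ satisfy

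$$e_1(u)\le D/10,\qquad e_2(u)\le16Ks\le D/10.$$

Call these vectors *good*.

**Step 3: the dichotomy.** Put $a=D/(20q)$. Call a cell *small* if it has fewer than $a$ vertices, and *large* otherwise.

Suppose that for some good $u$, at least $D/10$ vertices of $A(u)$ lie in small cells. Consider the set $\{i:u_i=0\}$ and the intersections of $A(u)$ with the cells. No edge joins two of these pieces, and together they miss at most $2s+e_2(u)\le17Ks$ vertices. The pieces from small cells each have size less than $a$ and have total size at least $2aq$. Greedily combine them into $q$ groups with sizes in $[a,2a)$, and add all unused pieces to the first group. This gives alternative 1.

Otherwise, for each good $u$, let $\hat u$ equal the value of $u$ at the representative on each large cell, and $0$ elsewhere. Then

$$\operatorname{dist}(u,\hat u)\le e_1(u)+e_2(u)+D/10+2s\le0.31D.$$

By (5), the map $u\mapsto\hat u$ is injective on good vectors. Each $\hat u$ has at most $2D+2s+0.31D\le3D$ nonzero entries, so it is nonzero on at most $3D/a=60q$ large cells. Consequently,

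$$|\mathcal P|/2\le(1+n(m+1))^{60q}\le(2n)^{120q},$$

which gives alternative 2. $\square$

**Lemma 3.** *Let $\mathcal F$ be a fixed nonempty set of $s$-separable labelings with $\ln|\mathcal F|\le\min\{kL,L^3V_s\}$. With probability at least $1-(2n)^{-3}$, every $y\in\mathcal F$ satisfies*

$$N(y)-\frac nm\le O\left(L^4V_s+L^2\sqrt{V_ss/m}\right).$$

*Proof.* Write $V=V_s$, $D_j=2^{-j}n$ and $D_*=\max\{1,160Ks\}$. Let $J$ be the largest $j\ge0$ with $D_j\ge D_*$, or $0$ if there is none. Then $J\le\log_2n$ and $D_J<2D_*$.

For $0\le j\le J$, let $\mathcal N_j\subseteq\mathcal F$ be a maximal set with pairwise distances greater than $D_j$. Every member of $\mathcal F$ is within $D_j$ of $\mathcal N_j$, and $|\mathcal N_0|=1$. For $j\ge1$, link each member of $\mathcal N_j$ to a parent in $\mathcal N_{j-1}$ within distance $2D_j$.

Apply Lemma 2 to the set $\mathcal P$ of children of one parent, with $D=D_j$ and

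$$q=\lfloor20mV^2/D_j\rfloor+1\le21mV^2/D_j.$$

The inequality uses $mV^2\ge n$. If $q\le k$, alternative 1 would give $V\ge\sqrt{qD_j/(20m)}>V$, so alternative 2 holds. If $q>k$, alternative 2 holds because $\ln|\mathcal P|\le kL$. Summing a geometric series over the levels gives

$$\ln|\mathcal N_j|=O(LmV^2/D_j).\tag{7}$$

Apply (3) to every link at level $j$, with $b=\ln|\mathcal N_j|+4L$. By (7), the square-root term is $O(\sqrt L\,V)$. Since $\mathcal N_j\subseteq\mathcal F$, we also have $b=O(L^3V)$. So, except with probability $e^{-4L}$, all score increments at this level are at most $O(L^3V)$.

Next, link every $y\in\mathcal F$ to a member of $\mathcal N_J$ within distance $D_J$. Apply (3) with $b=\ln|\mathcal F|+4L$. Except with probability $e^{-4L}$, these increments are at most $O(L^2\sqrt{Vs/m}+L^3V)$.

Finally, except with probability $e^{-4L}$, the member of $\mathcal N_0$ has score at most $n/m+O(LV)$. Adding the increments proves the claim, with failure probability at most $(J+2)e^{-4L}\le(2n)^{-3}$. $\square$

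An attacker may try to place the separator on points that would be misclassified anyway. The next lemma limits the saving.

**Lemma 4.** *Fix a graph and $b>0$. Let $R$ contain each vertex independently with probability $1/m$. With probability at least $1-2e^{-b}$, every inclusion-minimal vertex cover $T$ satisfies*

$$|R\cap T|\ge\frac{|T|}{25m^2}-b.$$

*Proof.* Fix a maximal matching. Process the unmatched vertices in order. Attach each to a matched neighbor that has fewer than $m$ attached vertices, if there is one. A matching edge together with the vertices attached to its endpoints is a *cluster*.

Let $M$ be the union of the clusters, and let $W$ be the set of vertices with $m$ attachments. Then $|W|\le|M|/m$, and all neighbors of a vertex outside $M$ lie in $W$.

A cluster of size $a\le2m+2$ has a vertex with at least $a/2$ neighbors in the cluster. It therefore contains an edge with both ends in $R$ with probability at least

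$$\frac1m\left(1-e^{-a/(2m)}\right)\ge\frac a{4m^2}.$$

Here we used $1-e^{-x}\ge x/2$ on $[0,3/2]$. The clusters are disjoint, and a vertex cover meets every edge. By (4), with probability at least $1-e^{-b}$, all vertex covers satisfy

$$|M|\le8m^2(|R\cap T|+b).\tag{8}$$

Let $\Gamma(W')$ denote the set of neighbors of $W'$. By (4) and a union bound over $2^{|W|}$ subsets, with probability at least $1-e^{-b}$,

$$|\Gamma(W')|\le2m\bigl(|R\cap\Gamma(W')|+b+|W|\bigr)\quad\text{for all }W'\subseteq W.\tag{9}$$

For a minimal cover $T$, take $W'=W\setminus T$. Since $T$ is a cover, $\Gamma(W')\subseteq T$. By minimality, each vertex of $T$ has a neighbor outside $T$, so $T\setminus M\subseteq\Gamma(W')$. Now (8) and (9) give

$$|T|\le|M|+|\Gamma(W')|\le3|M|+2m(|R\cap T|+b)\le25m^2(|R\cap T|+b).\qquad\square$$

*Proof of Theorem 2.* Fix the algorithm's random coins. Its output pattern $z$ then belongs to a list of at most $(n+1)^k$ patterns, and the list does not depend on the labels. Let $H=G_{r'}$. To each $z$ in the list we associate an $H$-admissible extension $u$.

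- If $r'=r$, set $u=z$.
- If $r'=r/3$, copy each nonblank value $z_i$ to $i$ and all its $H$-neighbors, and leave the other vertices blank. If equal or adjacent vertices receive values from $i$ and $i'$, then $\|x_i-x_{i'}\|_p\le3\cdot2r/3=2r$, so $z_i=z_{i'}$. Thus $u$ is well defined and admissible.

Choose an admissible extension $u'$ of $u$ with the fewest blanks. Let $T$ be its blank set, put $s=|T|$, and extend $u'$ to some $y\in\mathcal Y_s$ by Lemma 1. Then $T$ is a vertex cover of $H_y$. It is minimal, since blanking $y$ on a cover properly contained in $T$ would contradict the choice of $u'$.

Let $\mathcal F_s$ be the set of labelings $y$ obtained with a given $s$. This set does not depend on the labels, and we ignore it if it is empty. Merging blocks shows that $V_s\ge\min\{k,Q_s\}$. Therefore

$$\ln|\mathcal F_s|\le\min\{kL,L^3Q_s\}\le L^3V_s,$$

and Lemma 3 applies.

For fixed $y$, the set $R_y=\{i:y_i=c_i\}$ contains each vertex independently with probability $1/m$. Put $b=L^3V_s+4L$. We claim that, except with probability $2e^{-4L}$, every $z$ with this value of $s$ satisfies

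$$N(z)\le N(y)-\frac{s}{25\omega m}+b.\tag{10}$$

If $r'=r$, then $y$ extends $z$ and $z$ is blank on $T$. Hence $N(z)\le N(y)-|R_y\cap T|$. Apply Lemma 4 to $H_y$ and take a union bound over $\mathcal F_s$.

If $r'=r/3$, let $\partial y$ be the set of endpoints of edges of $H_y$. By minimality it contains $T$. When $z_i\ne\perp$, the labeling $y$ is constant on $i$ and its neighbors, so $i\notin\partial y$. Hence $N(z)\le N(y)-|R_y\cap\partial y|$. Apply (4) and take a union bound over $\mathcal F_s$. This proves (10).

Lemma 3 and (10) hold for all $s\in\{0,\dots,n\}$ simultaneously, except with probability $2(n+1)(2n)^{-3}\le1/(2n^2)$. On that event, the AM–GM inequality gives, for an absolute constant $C_1$,

$$N(z)-\frac nm\le O\left(L^4V_s+L^2\sqrt{V_ss/m}\right)-\frac s{25\omega m}\le C_1\omega L^4V_s-\frac s{50\omega m}.$$

Set $\lambda=850C_1K\omega^2L^4=O(\omega^2L^5)$. By the definition of $V_s$, the last expression satisfies

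$$C_1\omega L^4V_s-\frac s{50\omega m}=\frac1{850K\omega}\left(\lambda V_s-\frac{17Ks}{m}\right)\le\frac{\Psi_{r'}(\lambda)}{850K\omega}\le\frac12\Psi_{r'}(\lambda).\qquad\square$$

### 3.2 Lower bounds

For a split of $G_r$, the sets $U_j=\bigcup_{i\in A_j}\mathcal U(x_i)$ are compact and pairwise disjoint. Call the split *closed* if $\mathcal U(x_i)\subseteq U_j$ implies $i\in A_j$. Adding all such indices to their blocks leaves each $U_j$ unchanged and cannot decrease the objective. So $\Psi_r^*$ is attained by a closed split.

**Lemma 5.** *For a closed split and any $b_1,\dots,b_q\in[m]\cup\{\perp\}$, some classifier has pattern $b_j$ on each $A_j$ and $\perp$ on the separator.*

*Proof.* Put $f=b_j$ on $U_j$ whenever $b_j\ne\perp$, and let $U$ be the union of these sets. Consider an index $i$ that should be blank. If its ball were contained in $U$, then by connectedness it would lie in a single $U_j$ with $b_j\ne\perp$. This contradicts closedness.

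Thus $\mathcal U(x_i)\setminus U$ is nonempty and relatively open in the ball. It is infinite because $r>0$. Choose two points in it, with all choices distinct over the different $i$, and label them $1$ and $2$. Put $f=1$ everywhere else. $\square$

Fix a closed split with $q\le k$ blocks and separator $T$. By Lemma 5, one query counts the occurrences of any given label in any union of blocks. Both algorithms below assign a label to each block and output the corresponding classifier from Lemma 5.

---

**Algorithm 1** $\mathcal A^{count}$

1. For each block with $|A_j|\ge m$, query its number of examples with label $1$.
2. Assign label $1$ to this block if the count exceeds $|A_j|/m$, and label $2$ otherwise.
3. Assign label $1$ to all other blocks.

---

**Theorem 3.** *Algorithm 1 uses at most $k$ queries and has expected score at least*

$$\frac{n-|T|}{m}+\frac17\sum_{j:\,|A_j|\ge m}\sqrt{|A_j|/m}.$$

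*Proof.* Consider a block of size $a\ge m$, with counts $N_1,N_2$ of labels $1,2$. Put $Y=N_1-a/m$. When $Y\le0$, we have $\mathbb E[N_2\mid N_1]=(a-N_1)/(m-1)\ge a/m$. So the expected score on the block is at least $a/m+\mathbb E\max\{Y,0\}=a/m+\frac12\mathbb E|Y|$.

The variance $\sigma^2$ of $Y$ is at least $a/(2m)\ge1/2$, and $\mathbb EY^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives

$$\frac12\mathbb E|Y|\ge\frac{\sigma^3}{2\sqrt{\mathbb EY^4}}\ge\frac17\sqrt{a/m}.$$

Every other block has expected score $|A_j|/m$. Summing over the blocks proves the theorem. $\square$

Let $q_0$ be the number of blocks with $m/k\le|A_j|<m$.

---

**Algorithm 2** $\mathcal A^{search}$

1. Mark $q_1=\min\{q_0,\max\{1,\lfloor k/(2L)\rfloor\}\}$ of these blocks as active. Set $\ell=\min\{m-1,\lceil k/2\rceil\}$.
2. For $b=1,\dots,\ell$:
   - Query the count of label $b$ in the group of all active blocks.
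   - Recursively halve each group of two or more blocks that has a positive count. Query one half and infer the other count by subtraction.
   - Assign label $b$ to each block found to have a positive count, and deactivate it.
3. Assign label $\ell+1$ to the blocks still active, and label $1$ to the blocks never marked.

---

**Theorem 4.** *Algorithm 2 uses at most $k$ queries and has expected score at least*

$$\frac{n-|T|}{m}+\frac{q_0}{24L}.$$

*Proof.* The case $q_0=0$ is immediate, so assume $q_0\ge1$. Charge each halving query to a block of its group that is deactivated in that round. A block receives at most $\lceil\log_2q_1\rceil$ charges. There are thus no halving queries if $q_1=1$, and at most $q_1L\le k/2$ otherwise. The total number of queries is at most $\lceil k/2\rceil+\lfloor k/2\rfloor=k$.

Consider a marked block of size $a$. A point in it is correct exactly when its label is at most $\ell+1$ and no other point of the block has a smaller label. The expected score on the block is therefore

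$$\frac am\sum_{b=0}^{\ell}\left(1-\frac bm\right)^{a-1}.$$

The summand for $b=0$ is $1$. Each summand with $1\le b\le\min\{\ell,\lfloor m/a\rfloor\}$ is at least $1/e$. Since $m/k\le a<m$, there are at least $m/(2a)$ such summands. So the expected score is at least $a/m+1/(2e)\ge a/m+1/6$.

Unmarked blocks have expected score $|A_j|/m$. Finally, $q_0\le k$ gives $q_1\ge q_0/(4L)$. $\square$

*Proof of the lower bounds in Theorem 1.* Take a closed split attaining $\Psi_r^*(1/(48L))$. Run each of the two algorithms with probability $1/2$. Theorems 3 and 4 give

$$\beta(X)\ge\frac1{48L}\sum_jv(|A_j|)-\frac{|T|}m=\Psi_r^*\!\left(\frac1{48L}\right).$$

If $k\ge m$, then $\Psi_r^*=\Psi_r$ and we are done.

Suppose $k<m$. In any split, the blocks smaller than $m/k$ have $v=1$. We can merge them into a block of size at least $m/k$ if there is one, and otherwise the objective is at most $\lambda k$. Together with (2), this gives

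$$\Psi_r(\lambda)\le\Psi_r^*(\lambda)+\lambda k\le t\,\Psi_r^*(\lambda)\le\Psi_r^*(t\lambda),\qquad t=1+\frac{k}{\sqrt{n/m}}.$$

Here $t\le m$, which proves the lower bound in (a). If $k\le\sqrt{n/m}$, then $t\le2$, which proves the last assertion of the theorem. $\square$

### 3.3 Specific geometries

*Proof of Corollary 1.* The upper bound follows from Theorem 1(b), Cauchy–Schwarz and $\beta\le n$. For the lower bound we may assume $k\le n$, since $\beta$ is nondecreasing in $k$. For $k<8$, the trivial split suffices.

Let $k\ge8$. The expected number of isolated vertices of $G_r$ is at least $n/2$. So with probability at least $1/3$ there are at least $n/4$ of them. Form $\lfloor k/8\rfloor$ blocks of $\lceil n/k\rceil\ge m/k$ isolated vertices each, and add all other vertices to the first block. The separator is empty and $\sum_jv(|A_j|)\ge\frac1{16}\max\{k,\sqrt{kn/m}\}$. Apply Theorem 1(b) on this event, and use $\beta\ge0$ elsewhere. $\square$

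*Proof of Corollary 2.* Constants in this proof may depend on $d$. Put $\nu=n/m$ and $g=\lceil3d/r\rceil$. Divide the cube into $g^d$ boxes of side $\delta=1/g$, so that $r/(4d)\le\delta\le r/(3d)$.

For large $C_d$, the Chernoff bound shows that, with probability at least $1-1/n$, every box holds between $n\delta^d/2$ and $2n\delta^d$ points. The complementary event contributes at most $1$ to $\mathbb E\beta$, so we assume these counts. Define

$$I_\theta=\left\{\sigma\ge\rho:\rho^{1/d}\sigma^{1-1/d}\le\theta\max\{1,\sqrt\sigma\}\right\},\qquad F(\sigma)=\min\{k,\nu/\sigma\}\max\{1,\sqrt\sigma\}.$$

**Upper bound.** Consider a split of $G_{r/3}$. Points in the same box, or in boxes sharing a face, are at distance at most $(d+1)\delta\le2r/3$. They therefore cannot lie in different blocks. Let $A_j$ meet $b_j$ boxes and put $\sigma_j=\rho b_j$. Then $|A_j|/m\le2\sigma_j$ and $\sum_j\sigma_j=O(\nu)$.

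By the edge-isoperimetric inequality for the grid [15], any $b\le g^d/2$ boxes share $\Omega(b^{1-1/d})$ faces with the other boxes. For the boxes meeting $A_j$, the box across each such face has all its points in $T$. Since a box has $2d$ faces,

$$\frac{|T|}m=\Omega\left(\sum_{j:\,b_j\le g^d/2}\rho^{1/d}\sigma_j^{1-1/d}\right).$$

At most one block has $b_j>g^d/2$, and it has $v\le\sqrt\nu$. Let $\theta$ be a sufficiently large constant multiple of $L^5$. Any other block with $\sigma_j\notin I_\theta$ contributes no more to the objective of $\Psi_{r/3}(CL^5)$ than its share of the separator cost.

Divide the remaining blocks into $O(L)$ dyadic classes according to $b_j$. The class containing $A_j$ has $O(\min\{k,\nu/\sigma_j\})$ blocks, whose values $v$ sum to $O(F(\sigma_j))$. Theorem 1(b) gives $\beta=\tilde O(\sqrt\nu+\sup_{I_\theta}F)$, where an empty supremum is $0$.

**Lower bound.** The trivial split gives $\beta=\tilde\Omega(\sqrt\nu)$. Now let $\theta$ be a sufficiently small constant multiple of $1/L$, and take $\sigma\in I_\theta$ with $\sigma\ge1/k$. Put

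$$\ell=\left\lceil(2\sigma/(\nu\delta^d))^{1/d}\right\rceil=\Theta\bigl((\sigma/\rho)^{1/d}\bigr).$$

A subcube of $\ell^d$ boxes holds at least $\sigma m\ge m/k$ points. Surround it with a collar $9d$ boxes thick. The collar is thicker than $2r$ and holds $O(m\rho^{1/d}\sigma^{1-1/d})$ points.

There is room for $\lfloor g/(\ell+18d)\rfloor^d$ disjoint collared subcubes. If this number is zero, then $\nu/\sigma=O(1)$ and $F(\sigma)=O(\sqrt\nu)$. Otherwise it is $\Omega(\nu/\sigma)$. In that case use as many subcubes as possible, up to $k$, as blocks. Take their collars as the separator and add all other points to the first block. Since $\sigma\in I_\theta$, the separator costs at most half of the gain in $\Psi_r^*(1/(48L))$. In both cases, $\beta=\tilde\Omega(\sqrt\nu+F(\sigma))$.

**Evaluation.** We have

$$F(\sigma)=\min\left\{k\max\{1,\sqrt\sigma\},\ \frac{\nu}{\min\{\sigma,\sqrt\sigma\}}\right\}.$$

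The first term is nondecreasing and the second is decreasing. They meet at $\sigma=\nu/k$, with value $\Theta(\Lambda)$. On an interval $[\sigma_0,\sigma_1]$ with $1\le\sigma_1\le\infty$, the maximum is attained at the point nearest to $\nu/k$, and this point is at least $1/k$. The maximum has order

$$\min\left\{\Lambda,\ k\sqrt{\sigma_1},\ \frac\nu{\min\{\sigma_0,\sqrt{\sigma_0}\}}\right\}.$$

It remains to identify $I_\theta$ for our two values of $\theta$.

- If $d=1$, then $I_\theta=[\sigma_0,\infty)$. Here $\sigma_0=\rho$ when $\rho\le\theta$, and $\sigma_0=\max\{\rho,(\rho/\theta)^2\}$ otherwise. In both cases $\min\{\sigma_0,\sqrt{\sigma_0}\}=\tilde\Theta(\rho)$.
- If $d\ge2$ and $\rho\le\min\{1,\theta^d\}$, then $I_\theta=[\rho,\sigma_1]$. Here $\sigma_1=\infty$ for $d=2$, and $\sqrt{\sigma_1}=(\theta^d/\rho)^{1/(d-2)}$ for $d\ge3$.
- If $d\ge2$ and $\rho>\max\{1,\theta^d\}$, then $I_\theta$ is empty.

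Since $\nu/\rho=r^{-d}$, these cases give the four rows of the table. $\square$

*Proof of Proposition 1.* We join cliques by a matching, as in the standard example for vertex connectivity under sampling [16]. Put $a=t^2m$. Take disjoint cliques $B_1,\dots,B_q$ of size $a$ and a clique $B_0$ of size $qa$. Add a perfect matching between $B_0$ and $\bigcup_{j\ge1}B_j$.

Give edges length $2r$ and nonedges length $3r$. This defines a metric $\Delta$, and $x_i=(\Delta(i,j))_{j\in[n]}$ embeds it isometrically in $\ell_\infty$. The graph we built is then $G_r$.

In a split, each clique meets at most one block. Consider a block that misses $B_0$ and meets $b$ other cliques. Each of the $ba$ matching edges at these cliques has an endpoint in the separator. They cost at least $ba/m=bt^2$, while the block gains at most $t\,v(ba)=t^2\sqrt b$. Different blocks are charged for disjoint edges. Only a block meeting $B_0$ remains, so $\Psi_r(t)=t\sqrt{n/m}=t^2\sqrt{2q}$.

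The features are distinct, so each single vertex forms a closed one-block split. By Lemma 5, $mn$ queries reveal all labels. Assign label $1$ to $B_0$, and label each other clique by the rule of Algorithm 1. From the correctly labeled points, discard those outside $B_0$ whose matched partner has true label $1$.

Among the remaining points, adjacent ones have equal labels. Hence some classifier is robustly correct on all of them. By the proof of Theorem 3 and the independence of the partners' labels, their expected number is at least

$$\frac{qa}m+q\left(1-\frac1m\right)\left(\frac am+\frac t7\right)\ge\frac nm+q\left(\frac t{14}-\frac{t^2}m\right)\ge\frac nm+\frac{qt}{28}.\qquad\square$$

## 4 Conclusion

We bounded the robust overfitting bias from both sides, for every feature distribution, by the trade-off between the gains of separated blocks and the size of their separator. This removes the factor $\Phi_{\mathcal D_{\mathcal X}}(n)$ from the lower bound and makes the upper bound depend on the geometry. The non-robust rate is attained when conflicts are rare. When they are common the bias can be polynomially smaller, and any number of queries may then achieve only a polylogarithmic factor more than a single query.
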